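# Decision Tree Design When the Noise Level Is Unknown: A Five-Fourths Power Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Goodman and Smyth conjectured that a decision tree designed for noisy features would make fewer errors when the features are cleaner. We study this question for binary features which are flipped independently and can each be measured once. For a fixed design noise level below one half, we construct problems with equiprobable classes on which the top-down mutual information tree of depth $d$ is almost always right at the design level, and almost always wrong at a level lower by $O(d^{-1/2})$. On suitable problems of this kind, every tree which is accurate at all levels up to the design level needs average depth $\Omega(d^{5/4})$ at one of them. The bound is tight. For every problem with equiprobable classes, one randomized tree of depth $O(d^{5/4})$ attains, at all these levels and to within any fixed tolerance, the best misclassification rate possible at the design level with average depth $d$. We also determine the worst-case order for every width of the interval of noise levels. If the design level may decrease with $d$, it rises to $d^{4/3}/(\ln d)^{1/3}$.**

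## I. Introduction

A TREE classifier is designed once and then used under conditions which may change. If its measurements become noisier, one expects it to suffer. If they become cleaner, one expects no harm, and it is therefore natural to design for the worst noise anticipated.

Goodman and Smyth [1] modeled feature measurement as transmission over noisy channels, and bounded the average depth of the *top-down* mutual information tree in terms of the noise level. They stressed that this level is usually unknown, and they looked for termination rules which do not depend on it. Like Quinlan [2], they found that a tree designed on overly clean data performs poorly. For the opposite mismatch they made a tentative conjecture [1, Sec. VII]: the error in use should fall below the design estimate, the only penalty being unnecessary depth.

Known results encourage this view. The capacity of a family of binary symmetric channels is that of its worst member [3]. A variable-length feedback code is a decision tree in which every question is available, and for such codes an unknown crossover probability costs nothing in error exponent [4] and only a logarithmic term at fixed error probability [5]. When the questions are restricted, the greedy algorithm has been analyzed without noise [6], with a known model of persistent noise [7], and with corrupted training data [8]. An adversary who chooses which errors to remove can cause difficulties [9], [10], but here the errors remain independent and identically distributed. We know of no earlier polynomial lower bound on the cost, in tree depth, of not knowing their rate.

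We show that the conjecture fails in general, and we find the worst-case order of the depth needed to restore its conclusion. For equiprobable classes, a fixed design level and a fixed error tolerance, depth $d$ must be increased to $\Theta(d^{5/4})$. The lower bound holds for all trees, so it limits every splitting criterion, termination rule and pruning method. The tree which succeeds with depth $d$ at the design level is the ordinary top-down tree. The upper bound does not depend on the number of classes or features. It uses coin tosses only if the noise may fall below half of the design level.

Several of our tools are borrowed. That a weak signal can hide in uncertainty about the noise is known from detection theory and covert communication [11], [12]. We make a codebook imitate noise by soft covering [13], [14], using the truncation and union bound argument as presented by Cuff [15]. The search which the top-down tree performs is related to that of Posner and Rumsey [16]. Trying a grid of noise rates is a standard device in learning theory [17], as is choosing among candidates by pairwise contests [18].

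## II. The Measurement Model

A *problem* consists of $K$ classes with probabilities $p(c)$ and feature vectors $x_c\in\{0,1\}^N$. Let $C$ be the true class. At noise level $\epsilon$ the measured vector $Y$ is obtained by flipping each component of $x_C$ independently with probability $\epsilon$. Testing a feature a second time gives the same value. This is the model simulated in [1, Sec. VII]. We write
$$\epsilon*\eta=\epsilon+\eta-2\epsilon\eta$$
for the level produced by two independent flips.

A tree $T$ tests components of $Y$ sequentially and names a class at each leaf. A *randomized* tree is drawn afresh for each sample from a distribution on trees. Let $P_e(T,\epsilon)$ be the misclassification rate and $\bar d(T,\epsilon)$ the average depth. The *height* is the length of the longest path. The distortion-rate function for a known noise level is
$$D(d,\epsilon)=\inf\{P_e(T,\epsilon):\ \bar d(T,\epsilon)\le d\},$$
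where $T$ ranges over randomized trees. The Bayes misclassification rate, using all features, is $p_{\min}(\epsilon)$.

The top-down tree designed at level $\epsilon_0$ chooses at each node $v$ an untested feature $f$ which maximizes
$$I(C;Y_f\mid v)=H_2\big(\Pr\{Y_f=1\mid v\}\big)-H_2(\epsilon_0),\tag{1}$$
where $H_2$ is the binary entropy. It therefore chooses the branch probabilities closest to $1/2$, as in [1, Theorem 2]. Ties are broken arbitrarily, and each leaf is labeled with its most probable class. The design uses exact probabilities, so none of the effects below is due to sampling error. Information is measured in nats.

Fix a tolerance $0<\delta<1/3$ and a number $0<\bar\epsilon<1/2$. Throughout,
$$0<\epsilon_0\le\bar\epsilon,\qquad 0\le w\le\epsilon_0,\qquad E=[\epsilon_0-w,\epsilon_0].$$
The actual noise level is known only to lie in $E$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\delta$ and $\bar\epsilon$, except that they may also depend on $\epsilon_0$ where it is said to be fixed. For an integer $d\ge1$ put
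$$\beta=1-2\epsilon_0,\qquad \theta=\frac{\epsilon_0}{1-\epsilon_0},\qquad \lambda=\ln\frac1{\epsilon_0},\qquad \sigma=\sqrt{\frac{\epsilon_0}{d}},$$
and define
$$\rho=\max\left\{1,\ \min\left\{\frac w\sigma,\ \frac1{\sqrt{\sigma\lambda}}\right\}\right\}.\tag{2}$$
This will be the factor by which the depth must grow. Note that $w/\sigma\le\sqrt d$, and hence $\rho\le\sqrt d$.

We use three elementary facts. First, by Markov's inequality, cutting a tree at height $m$ raises its error by at most $\bar d/m$.

Second, $D(d,\epsilon)\le D(d,\epsilon_0)$ for $\epsilon\le\epsilon_0$, because a tree which knows $\epsilon$ can add the missing noise itself.

Third, if $T$ has height at most $m$ and $\epsilon_0/2\le y\le\epsilon_0$, then
$$|P_e(T,\epsilon)-P_e(T,y)|\le|\epsilon-y|\sqrt{2m/\epsilon_0}.\tag{3}$$
Indeed, given the class, the leaf is a function of $m$ independent noise bits taken in the order of testing. The divergence per bit is at most $(\epsilon-y)^2/(y(1-y))\le4(\epsilon-y)^2/\epsilon_0$, and Pinsker's inequality gives (3).

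## III. Classifiers Which Use All of the Features

The conjecture is true of the full Bayes classifier. The argument is familiar from coding theory (cf. [19]), and we record it for later use. Define the *score* of class $c$ to be
$$p(c)\,\theta^{\operatorname{dist}(Y,x_c)},\tag{4}$$
where dist is Hamming distance. Ties in score are resolved by a fixed ordering of the classes.

*Theorem 1:* At every level $\epsilon\le\epsilon_0$, the class of highest score is wrong with probability at most $p_{\min}(\epsilon_0)$.

*Proof:* At $\epsilon_0$ this is the Bayes rule. One additional flipped feature multiplies the score of the true class by $\theta<1$, and every other score by $\theta$ or $1/\theta$. An error therefore remains an error when flips are added, so its probability is nondecreasing in $\epsilon$. ∎

The argument does not extend to trees, since an additional flip may change which features are tested next.

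## IV. A Lower Bound on the Average Depth

*Theorem 2:* There are constants $0<a_0\le1$ and $d_0$ with the following property. For every integer $d\ge d_0$, and all $\epsilon_0$ and $w$ as above, there is a problem with equiprobable classes, $\ln K=\Theta(d)$ and $N=O(d^{5/2})$, such that:

a) the top-down tree designed at $\epsilon_0$ and grown to depth $d$ has misclassification rate at most $\delta$ at level $\epsilon_0$;

b) every tree $T$, randomized or not, which satisfies
$$\bar d(T,\epsilon)\le a_0\,d\rho\quad\text{for all }\epsilon\in E$$
has $P_e(T,\epsilon)\ge1-\delta$ for some $\epsilon\in E$.

*Proof:* See Appendices I–III.

The idea of the construction is as follows. The features are divided into blocks, and the blocks into about $\rho$ groups of $\Theta(d)$ blocks each. Every class has one *home* block, in which its feature values form a random codeword. To identify the class, a tree must find this block.

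Outside the home block the feature vector is sparse, and its density of ones indicates the group which contains the home block. Neighboring groups differ in density by about $\sigma$. If the noise level is known, $O(d)$ tests locate the group approximately, and $O(d)$ more find the block.

If the noise level is unknown, a dense vector with little noise resembles a sparse vector with more noise. The two can be told apart eventually, since there are only $e^{O(d)}$ feature vectors. However, each test outside the home block reveals only $O(\rho\sigma\lambda)$ nats, so the resemblance lasts for about $d/(\rho\sigma\lambda)$ tests. Searching all the groups takes about $d\rho$ tests. Equating the two gives the last term in (2).

*Corollary to Theorem 2:* Fix $\epsilon_0$. For all large $d$ there is a problem with equiprobable classes on which the top-down tree of depth $d$ has error at most $\delta$ at its design level $\epsilon_0$, and error at least $1-\delta$ at a level lower by $O(d^{-1/2})$.

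*Proof:* Take $w=\sigma/a_0$. For large $d$ we have $w\le\epsilon_0$ and $\rho=1/a_0$, so b) applies to the tree in a). ∎

By (3), a change of level of smaller order cannot have this effect on any tree of height $d$.

Note that the depth in a) is within a constant factor of the class entropy, which is the order suggested by the bounds of [1]. Now fix $\epsilon_0$ and any $w>0$. Part b) shows that a tree which is accurate throughout $E$ must have average depth $\Omega(H(C)^{5/4})$ at some level in $E$. No termination rule, including the delta-entropy rule of [1], can avoid this.

## V. A Tree Which Meets the Bound

*Theorem 3:* For every problem with equiprobable classes and every integer $d\ge1$, the following hold.

a) There is a randomized tree $U$ of height $O(d\rho)$ such that
$$P_e(U,\epsilon)\le D(d,\epsilon_0)+\delta\quad\text{for all }\epsilon\in E.$$

b) If $w\le\epsilon_0/2$, there is a deterministic tree $U$ of height $O(d\rho)$ such that
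$$P_e(U,\epsilon)\le D(d,\epsilon)+\delta\quad\text{for all }\epsilon\in E.$$

*Proof:* See Appendix IV.

The tree works in three stages. It first estimates the noise level roughly, from the distance to the nearest plausible class. It then runs one tree for each level consistent with this estimate. Finally, it compares the resulting candidates in pairs. In part b) it competes with trees designed separately for each level, so mismatch in either direction is covered.

*Theorem 3 Extended:* For arbitrary class probabilities, both parts hold with $p_{\min}(\epsilon_0)$ added to the right side. In particular, the error in a) is at most $2D(d,\epsilon_0)+\delta$.

*Proof:* See Appendix IV.

We can now state the cost of not knowing the noise level. Let $d_u$ be the infimum of the numbers $m$ such that every problem with equiprobable classes has a randomized tree with $\bar d\le m$ and $P_e\le D(d,\epsilon_0)+\delta$ throughout $E$.

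*Corollary to Theorems 2 and 3:* For $d\ge d_0$, uniformly in $\epsilon_0$ and $w$,
$$d_u=\Theta(d\rho).\tag{5}$$
For fixed $\epsilon_0$ this gives
$$d_u=\begin{cases}\Theta(d),& w\le d^{-1/2},\\ \Theta(w\,d^{3/2}),& d^{-1/2}\le w\le d^{-1/4},\\ \Theta(d^{5/4}),& w\ge d^{-1/4}.\end{cases}\tag{6}$$
The supremum of $d_u$ over $\epsilon_0\le\bar\epsilon$ and $w\le\epsilon_0$ is $\Theta\big(d^{4/3}/(\ln d)^{1/3}\big)$.

*Proof:* Theorem 3a) gives the upper bound in (5). For the problem of Theorem 2 we have $D(d,\epsilon_0)+\delta\le2\delta<1-\delta$, which gives the lower bound. Equation (6) follows from (2).

For the last claim take $w=\epsilon_0$. The minimum in (2) is then that of
$$x=(\epsilon_0d)^{1/2}\quad\text{and}\quad y=(d/\epsilon_0)^{1/4}\lambda^{-1/2}.$$
If $\epsilon_0\le d^{-1/4}$, it is at most $x^{1/3}y^{2/3}=(d/\lambda)^{1/3}\le(4d/\ln d)^{1/3}$. Otherwise $y=O(d^{5/16})$, which is of smaller order. Both $x$ and $y$ have order $(d/\ln d)^{1/3}$ when $\epsilon_0=d^{-1/3}(\ln d)^{-2/3}$. ∎

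*Example:* Let $\epsilon_0=0.1$, and suppose the actual level is known to be at most $d^{-1/3}$ below this. The uncertainty tends to zero, yet in the worst case the depth must grow from $d$ to order $d^{7/6}$.

The proof of Theorem 3 also shows two ways of avoiding the penalty. Height $O(d)$ suffices if there are $d$ features whose clean values are the same for all classes, since these can be used for calibration. For fixed $\epsilon_0$ it also suffices if $\ln K=O(\sqrt d)$. A very large number of classes is thus a necessary ingredient of Theorem 2.

## VI. Conclusion

Designing for the worst noise level is safe for the full Bayes classifier, but it is not safe for a tree, which may rely on the noise level in deciding where to look. For equiprobable classes and a fixed tolerance, we have found the worst-case cost of removing this reliance to within a constant factor. At a fixed design level it can raise the depth from $d$ to order $d^{5/4}$, and no further.

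The results are asymptotic, and we have not tried to optimize the constants. They do not contradict what may be observed on small problems such as the 36-class display of [1]. We leave open whether coin tosses are needed in Theorem 3a) when $w>\epsilon_0/2$, and whether the term $p_{\min}(\epsilon_0)$ is needed for unequal class probabilities.

## Appendix I
## The Construction for Theorem 2

In Appendices I–III, $d$ is assumed to exceed a sufficiently large constant.

*Noise levels.* Let $L=\lceil\rho\rceil$. For $0\le j,k<L$ and $|i|<L$ define $\eta_j$, $\epsilon_k$ and $\alpha_i$ by
$$1-2\eta_j=e^{-\sigma j},\qquad 1-2\epsilon_k=\beta e^{\sigma k},\qquad 1-2\alpha_i=\beta e^{-\sigma i}.$$
For $k=0$ this agrees with the design level $\epsilon_0$. The essential property is
$$\epsilon_k*\eta_j=\alpha_{j-k}.\tag{7}$$

If $L>1$, then $L-1<\rho\le w/\sigma$ and $\rho^2\sigma\lambda\le1$. Hence in all cases $\sigma(L-1)\le w\le1/2$ and $L-1\le\sqrt d$. Using $\eta_j\le\sigma j/2$, together with $e^x-1\le1.3x$ and $e^{-x}\ge0.6$ on $[0,1/2]$, we obtain for $0\le j,j',k<L$
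$$\epsilon_k\in E,\qquad \epsilon_k\ge\epsilon_0/3,\qquad \eta_j\lambda\le\frac1{2\rho},\tag{8}$$
$$\alpha_j\le1.5\,\epsilon_0,\qquad 0.3\beta\le\tfrac12-\alpha_j\le0.5\beta,\qquad |\alpha_j-\alpha_{j'}|\ge0.3\beta\sigma|j-j'|.\tag{9}$$

*Sizes.* With $\bar\beta=1-2\bar\epsilon$, define the constants
$$a_1=\frac{\delta\bar\beta^2}{384},\qquad g=\frac{\bar\beta^2}{140},\qquad A=1+\frac4{\sqrt{ga_1}},\qquad a_2=\frac{\delta g}{8A}.$$
Let $t$ be an even integer with $a_1d/2\le t\le a_1d$, and put
$$n=\lfloor a_2t\rfloor,\qquad M=2^{16t},\qquad \gamma=2^{4t},\qquad \kappa=2^{-3t}.$$

*Classes and features.* There are $Ln$ blocks of $8d$ features each, arranged in groups $0,\dots,L-1$ of $n$ blocks. Let $j(b)$ be the group of block $b$. The classes are the equiprobable pairs $(b,u)$, where $b$ is a block and $1\le u\le M$. We write $B$ for the block of the true class. Thus $N=8dLn=O(d^{5/2})$ and $11t\le\ln K\le12t$.

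Let $\mu_b$ be the distribution on $\{0,1\}^N$ whose components are independent, are fair bits in block $b$, and equal 1 with probability $\eta_{j(b)}$ elsewhere. Draw all the vectors $x_{b,u}$ independently, with $x_{b,u}\sim\mu_b$.

A *pattern* $v$ assigns values to some subset of the features. Every node of every tree is one of the $3^N$ patterns. Let $W_k(v|x)$ be the probability that $Y$ agrees with $v$ when the clean vector is $x$ and the level is $\epsilon_k$. With $X\sim\mu_b$, define
$$P_k(v|b)=\frac1M\sum_uW_k(v|x_{b,u}),\qquad Q_k(v|b)=\mathbb E\,W_k(v|X).$$
We call $P_k$ the *actual* law and $Q_k$ the *ideal* law. Under $Q_k(\cdot|b)$ the measured features are independent. They are fair in block $b$ and, by (7), equal 1 with probability $\alpha_{j(b)-k}$ elsewhere.

*Lemma:* The vectors can be chosen so that for all $v$, $b$ and $k$,
$$|P_0(v|b)-Q_0(v|b)|\le\kappa,\tag{10}$$
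$$\frac1M\sum_u\min\{W_k(v|x_{b,u}),\gamma Q_k(v|b)\}\ \ge\ \mathbb E\min\{W_k(v|X),\gamma Q_k(v|b)\}-\kappa Q_k(v|b),\tag{11}$$
and so that each class $(b,u)$ differs from every other class in at least $2d$ features of block $b$.

*Proof:* By Hoeffding's inequality, each instance of (10) or (11) fails with probability at most
$$2\exp(-2M\kappa^2/\gamma^2)=2\exp(-2\cdot4^t).$$
There are at most $2\cdot3^NL^2n=\exp(O(d^{5/2}))$ instances.

The distance in block $b$ between $(b,u)$ and any other class is binomial with parameters $8d$ and $1/2$. It is less than $2d$ with probability at most $e^{-d}$, and there are at most $K^2\le e^{d/2}$ ordered pairs of classes. The total probability of failure tends to zero. ∎

We fix such a choice of vectors.

## Appendix II
## Proof of Theorem 2a)

All nodes in this appendix belong to the top-down tree. The level is $\epsilon_0$, and we omit the subscript $k=0$. Put $Q(v,b)=Q(v|b)/(Ln)$ and $Q(v)=\sum_bQ(v,b)$, and similarly for $P$.

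Let $e_h$ and $e'_h$ be the least probabilities of error in guessing $C$ and $B$, respectively, from the node reached at depth $h$ under the actual law. Let $\tilde e_h$ be the least probability of error in guessing $B$ under the ideal law. All three are nonincreasing in $h$. We must show that $e_d\le\delta$.

*Step 1) The tree tests a nearly most probable block.* Call a node $v$ of depth less than $t$ *regular* if $Q(v)\ge2^{-2t}$. The other nodes at any one such depth have total ideal probability at most $2^{-t}$.

Let $v$ be regular, and put $\pi(b)=Q(v,b)/Q(v)$ and $\pi_{\max}=\max_b\pi(b)$. For an untested feature $f$ in block $b$,
$$Q(Y_f=1\mid v)=\sum_{b'}\pi(b')\alpha_{j(b')}+\pi(b)\left(\tfrac12-\alpha_{j(b)}\right)\le\tfrac12.\tag{12}$$
By (10), applied to $v$ and to its extension by $Y_f=1$, the actual conditional probability differs from (12) by at most $2\kappa/Q(v)\le2^{1-t}$. By (1), the chosen feature therefore maximizes (12) to within $2^{2-t}$.

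Every block still has untested features. Hence, by (9), the block $b^*$ of the chosen feature satisfies
$$0.5\beta\,\pi(b^*)\ge0.3\beta\,\pi_{\max}-2^{2-t}.$$
Since $\pi_{\max}\ge1/(Ln)$, for large $d$ we get
$$\pi(b^*)\ge\pi_{\max}/2.\tag{13}$$

*Step 2) The tree finds the home block.* Define
$$\Phi_h=\sum_{v\text{ at depth }h}\ \sum_{b\ne b'}\sqrt{Q(v,b)Q(v,b')},$$
where the inner sum is over ordered pairs. Suppose the feature tested at $v$ equals 1 with ideal probabilities $x$ given $b$ and $y$ given $b'$. Splitting $v$ multiplies the term for $(b,b')$ by
$$\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-\frac{(x-y)^2}{2(\sqrt x+\sqrt y)^2}.$$

If the feature lies in $b$ or $b'$, then by (9) this factor is at most $1-0.09\beta^2/4\le1-g$. Otherwise, with $r=j(b)-j(b')$, it is at most
$$1-\frac{0.09\beta^2\sigma^2r^2}{12\epsilon_0}\le1-\frac{gr^2}d.$$
As $r^2\le d$, the last bound holds in both cases. Each pair contributes $1/(Ln)$ to $\Phi_0$, and for each $b$ and $r$ there are at most $n$ choices of $b'$. Consequently
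$$\Phi_{t/2}\le n\sum_{r=-\infty}^{\infty}e^{-gtr^2/(2d)}\le An,\tag{14}$$
where we used $\sum_re^{-xr^2}\le1+2/\sqrt x$ for $x>0$.

Next consider only the pairs which contain $b^*$. By (13), at a regular node their terms decrease by at least
$$2g\,Q(v)\sum_{b'\ne b^*}\sqrt{\pi(b^*)\pi(b')}\ \ge\ g\,Q(v)\sum_{b'\ne b^*}\pi(b')\ \ge\ g\,Q(v)(1-\pi_{\max}).$$
No term increases, so $\Phi_h-\Phi_{h+1}\ge g(\tilde e_h-2^{-t})$ for $h<t$. Summing over $t/2\le h<t$ and using (14) gives
$$\tilde e_t\le2^{-t}+\frac{2An}{gt}\le2^{-t}+\frac\delta4.$$
Now $e'_t=1-\sum_v\max_bP(v,b)$, where the sum has $2^t$ terms. By (10),
$$e'_t\le\tilde e_t+2^t\kappa\le\delta/2.\tag{15}$$

*Step 3) The tree finds the class.* We now use the actual law. At a node $v$ of depth less than $d$, let $p_{\max}$ be the largest posterior class probability. Let $b$ be the most probable block and $q$ its posterior probability. Draw $C$ and $C'$ independently from the posterior. For an untested feature $f$, Pinsker's inequality gives
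$$I(C;Y_f\mid v)\ge2\beta^2\operatorname{Var}(x_{C,f})=\beta^2\Pr\{x_{C,f}\ne x_{C',f}\}.$$

With probability at least $q(1-p_{\max})$, the class $C$ has home block $b$ and $C'\ne C$. By the lemma, the two classes then differ in at least $d$ untested features of block $b$. The block has $8d$ features. Hence some untested feature, and therefore the chosen one, yields information at least
$$\frac{\beta^2}8\,q(1-p_{\max})\ \ge\ \frac{\beta^2}8\big[(1-p_{\max})-(1-q)\big].$$

Average this over the nodes at depth $h$, and sum over $t\le h<d$. By the chain rule the total information is at most $\ln K$, so
$$12t\ge(d-t)\,\frac{\beta^2}8\,(e_d-e'_t).$$
Since $d-t\ge d/2$, it follows from (15) that $e_d\le\delta/2+192a_1/\beta^2\le\delta$. ∎

## Appendix III
## Proof of Theorem 2b)

First let $T$ be any deterministic tree of height at most $m$. Fix a level $\epsilon_k$ and a block $b$. Let $V_b$ be the set of leaves whose paths test no feature of block $b$.

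Consider the ideal experiment in which $X\sim\mu_b$ is measured at level $\epsilon_k$ and $T$ reaches a leaf $V$. Define
$$F_{k,b}=\Pr\{V\notin V_b\},\qquad G_{k,b}=\Pr\{V\in V_b,\ W_k(V|X)>\gamma Q_k(V|b)\}.$$

*Step 1) Reduction to the ideal law.* Each leaf is correct for at most one of the classes $(b,u)$. The actual probability of error given $B=b$ is therefore at least
$$\sum_{v\in V_b}\left[\frac1M\sum_u\min\{W_k(v|x_{b,u}),\gamma Q_k(v|b)\}-\frac\gamma MQ_k(v|b)\right].$$
By (11) and $\gamma/M\le\kappa$, this is at least
$$\sum_{v\in V_b}\mathbb E\min\{W_k(v|X),\gamma Q_k(v|b)\}-2\kappa\ \ge\ 1-F_{k,b}-G_{k,b}-2\kappa.\tag{16}$$

*Step 2) Little is learned outside the home block.* Write $\eta=\eta_{j(b)}$ and $\alpha=\epsilon_k*\eta$, so that $\epsilon_k\le\alpha\le\min\{1/2,\epsilon_k+\eta\}$. When $V\in V_b$, the logarithm of $W_k(V|X)/Q_k(V|b)$ is a sum with one term for each tested feature $f$. If $X_f=0$, the term is at most
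$$\ln\frac{1-\epsilon_k}{1-\alpha}\le2\eta.$$
If $X_f=1$, it is at most $\ln(1/\alpha)\le\ln(3/\epsilon_0)$, by (8).

The sum is thus at most $2\eta m+Z\ln(3/\epsilon_0)$, where $Z$ counts the tested features outside block $b$ with $X_f=1$. In the ideal experiment, the event that $f$ is tested is independent of $X_f$. Hence $\mathbb EZ\le\eta m$. Markov's inequality, $\lambda\ge\ln2$ and (8) now give
$$G_{k,b}\le\frac{\eta m(2+\ln3+\lambda)}{\ln\gamma}\le\frac{6\eta\lambda m}{2t}\le\frac{2m}{\rho n}.\tag{17}$$

*Step 3) The home block is rarely found.* Let $\phi_i(b)$ be the probability that $T$ tests some feature of block $b$ when all its answers are independent bits equal to 1 with probability $\alpha_i$. A path meets at most $m$ blocks, so $\sum_b\phi_i(b)\le m$.

Until block $b$ is first tested, the answers in the ideal experiment are such bits, with $i=j(b)-k$. Therefore $F_{k,b}=\phi_{j(b)-k}(b)$, and
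$$\frac1{L^2n}\sum_{k,b}F_{k,b}\le\frac1{L^2n}\sum_{|i|<L}\sum_b\phi_i(b)\le\frac{2m}{Ln}\le\frac{2m}{\rho n}.\tag{18}$$

*Step 4) Average depth.* Given a deterministic tree of any height, cut it at height $m$ and average (16) over $k$ and $b$. By (17) and (18), the original tree satisfies
$$\frac1L\sum_{k=0}^{L-1}\left[P_e(T,\epsilon_k)+\frac{\bar d(T,\epsilon_k)}m\right]\ge1-\frac{4m}{\rho n}-2\kappa.\tag{19}$$
By linearity, (19) also holds for randomized trees.

Take $m=\lfloor\delta\rho n/12\rfloor$. For large $d$ the right side of (19) is at least $1-2\delta/3$. Since $n=\Theta(d)$, there is a constant $a_0\in(0,1]$ with $a_0d\rho\le\delta m/3$. If $\bar d(T,\epsilon_k)\le a_0d\rho$ for all $k$, the average of the $P_e(T,\epsilon_k)$ is then at least $1-\delta$. All the $\epsilon_k$ lie in $E$, which completes the proof. ∎

## Appendix IV
## Proofs of Theorem 3 and Theorem 3 Extended

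Put
$$\delta'=\delta/6,\qquad d'=\lceil d/\delta'\rceil,\qquad \Delta=\delta'\sqrt{\epsilon_0/(2d')}=\Theta(\sigma).$$
Cover $E$ by the intervals $I_i=[y_i-\Delta,y_i]\cap E$, where $y_i=\epsilon_0-i\Delta$ and $0\le i\le\lfloor w/\Delta\rfloor$. There are $O(1+w/\sigma)=O(\sqrt d)$ of them. Write $D_\epsilon=D(d,\epsilon_0)$ in part a) and $D_\epsilon=D(d,\epsilon)$ in part b).

*Step 1) One tree for each interval.* Let $T^y$ be a deterministic tree of height at most $d'$ with the least error at level $y$. By cutting and averaging, $P_e(T^y,y)\le D(d,y)+\delta'$. We construct trees $T_i$ of height at most $d'$ with
$$P_e(T_i,\epsilon)\le D_\epsilon+3\delta'\qquad\text{for }\epsilon\in I_i.\tag{20}$$

For a), choose $\zeta_i$ with $y_i*\zeta_i=\epsilon_0$. Let $T_i$ run $T^{\epsilon_0}$ after flipping each measured value independently with probability $\zeta_i$. For $\epsilon\in I_i$ the resulting level $\epsilon*\zeta_i$ is within $\Delta$ of $\epsilon_0$, so (3) gives (20).

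For b), let $T_i=T^{y_i}$. Two applications of (3) give
$$P_e(T_i,\epsilon)\le P_e(T_i,y_i)+\delta'\le P_e(T^\epsilon,y_i)+\delta'\le P_e(T^\epsilon,\epsilon)+2\delta',$$
and (20) follows.

Let $S$ be the set of all classes which the $T_i$ can output. It has $O(\sqrt d\,2^{d'})$ members. Since $\epsilon_0\le\bar\epsilon$, we have $\ln(1/\theta)=\Theta(\lambda)$. Define
$$m=\lceil d\rho\rceil,\qquad \tau=\frac{\ln(|S|/\delta')}{\ln(1/\theta)}=O\!\left(\frac d\lambda\right),\qquad R=\frac\tau m+\sqrt{\frac{\epsilon_0}{m\delta'}}=O\!\left(\frac1{\lambda\rho}+\sigma\right).$$
An interval of length $2R$ meets at most $J$ of the $I_i$, where
$$J=O\!\left(1+\min\left\{\frac w\sigma,\frac1{\sigma\lambda\rho}\right\}\right)=O(\rho).\tag{21}$$
The last step holds because, by (2), either $\rho\ge w/\sigma$ or $\rho^2\ge1/(\sigma\lambda)$. Choose an odd integer $s=O(\ln 2J)$ with $Je^{-\beta^2s/2}\le\delta'$.

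*Step 2) The tree $U$.* All coins are tossed in advance, and a value once measured is reused whenever it is needed again.

1. Test the first $m$ features. Let $\hat\epsilon$ be the least fraction of them on which $Y$ disagrees with a class in $S$.
2. Run every $T_i$ for which $I_i$ meets $[\hat\epsilon-R,\hat\epsilon+R]$. Call their outputs the *candidates*.
3. For each pair of distinct candidates, consider the features on which they differ and which were untested after stage 2. If there are at least $s$, test the first $s$ and decide the pair by majority. Otherwise test them all and decide by the score (4). The comparison of scores is exact in this case, since every feature on which the two classes differ is then known. Output a candidate which wins all its contests, or an arbitrary class if there is none.

If $N<m$, we instead test all features, take the outputs of all the $T_i$ as candidates, and choose the one of highest score.

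The height of $U$ is at most $m+Jd'+J^2s$. This is $O(d\rho)$, by (21) and $\rho\le\sqrt d$. In part b) no coins are used.

*Step 3) The appropriate tree is run.* Let the actual level be $\epsilon\in I_i$, and suppose $N\ge m$. Let $h_c$ be the number of disagreements between $Y$ and $x_c$ in the first $m$ features. Given $C$, each feature on which $c$ and $C$ differ contributes to $\mathbb E\,\theta^{h_c-h_C}$ a factor
$$(1-\epsilon)\theta+\epsilon/\theta\le1.$$
The inequality holds because the left side increases with $\epsilon$ and equals 1 at $\epsilon_0$.

By Markov's inequality, the probability that $h_c\le h_C-\tau$ for some $c\in S$ is at most $|S|\theta^\tau=\delta'$. By Chebyshev's inequality, $|h_C/m-\epsilon|\le\sqrt{\epsilon_0/(m\delta')}$ except with probability $\delta'$.

If $T_i$ outputs $C$, then $C\in S$, so $\hat\epsilon\le h_C/m$. Outside the two exceptional events we then have $|\hat\epsilon-\epsilon|\le R$, and $T_i$ is run. By (20),
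$$\Pr\{T_i\text{ is run and outputs }C\}\ge1-D_\epsilon-5\delta'.\tag{22}$$
This also holds when $N<m$, since every $T_i$ is then run.

*Step 4) The appropriate candidate is chosen.* Let $\hat c$ be the candidate of highest score (4), or an arbitrary class if there are no candidates. It is a function of the full vector $Y$ and the coins.

Given $C$, the coins and the outcomes of stages 1 and 2, the untested features are still flipped independently with probability $\epsilon\le\epsilon_0$. By Hoeffding's inequality, the probability that $C$ is a candidate and loses a majority contest is at most $Je^{-\beta^2s/2}\le\delta'$. If $C$ is the candidate of highest score, it wins every contest decided by score. Using the same default class in both definitions, we conclude that
$$P_e(U,\epsilon)\le\Pr\{\hat c\ne C\}+\delta'.\tag{23}$$

Suppose the classes are equiprobable. At every level $\epsilon<1/2$, the posterior probability of a class given $Y$ is then a nonincreasing function of its distance from $Y$. Hence $\hat c$ is a most probable candidate given $Y$ and the coins, and $\Pr\{\hat c=C\}$ is at least the left side of (22). With (23) this gives $P_e(U,\epsilon)\le D_\epsilon+\delta$, which proves Theorem 3.

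For arbitrary class probabilities, $\hat c\ne C$ implies that $C$ is not a candidate, or that $C$ does not have the highest score among all classes. By (22), (23) and Theorem 1,
$$P_e(U,\epsilon)\le D_\epsilon+p_{\min}(\epsilon_0)+\delta.$$
Since $p_{\min}(\epsilon_0)\le D(d,\epsilon_0)$, this proves Theorem 3 Extended. ∎

For the two remarks at the end of Section V, take $m=d$. If stage 1 uses $d$ calibration features, then $h_c=h_C$ for all $c$, and the term $\tau/m$ can be dropped from $R$. If instead $\epsilon_0$ is fixed and $\ln K=O(\sqrt d)$, then $|S|\le K$ gives $\tau=O(\sqrt d)$. In both cases $R=O(\sigma)$ and $J=O(1)$, so the height is $O(d)$.

## References

[1] R. M. Goodman and P. Smyth, "Decision tree design from a communication theory standpoint," *IEEE Trans. Inform. Theory*, vol. 34, pp. 979–994, 1988.

[2] J. R. Quinlan, "The effect of noise on concept learning," in *Machine Learning*, vol. 2. Los Altos, CA: Morgan Kaufmann, 1986, pp. 149–166.

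[3] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, 1959.

[4] A. Tchamkerten and İ. E. Telatar, "Variable length coding over an unknown channel," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," arXiv:2401.16726.

[6] R. Li, P. Liang, and S. Mussmann, "A tight analysis of greedy yields subexponential time approximation for uniform decision tree," arXiv:1906.11385.

[7] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, "Sequential information maximization: When is greedy near-optimal?" in *Proc. 28th Conf. Learning Theory*, 2015, pp. 338–363.

[8] G. Blanc, J. Lange, A. Malik, and L.-Y. Tan, "Popular decision tree algorithms are provably noise tolerant," arXiv:2206.08899.

[9] U. Feige and J. Kilian, "Finding OR in a noisy broadcast network," *Inform. Process. Lett.*, vol. 73, 2000.

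[10] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" in *Proc. 48th ACM Symp. Theory of Computing*, 2016.

[11] R. Tandra and A. Sahai, "SNR walls for signal detection," *IEEE J. Sel. Topics Signal Process.*, vol. 2, pp. 4–17, 2008.

[12] S. Lee, R. J. Baxley, M. A. Weitnauer, and B. Walkenhorst, "Achieving undetectable communication," *IEEE J. Sel. Topics Signal Process.*, vol. 9, pp. 1195–1205, 2015.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 163–179, 1975.

[14] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, pp. 752–772, 1993.

[15] P. Cuff, "Soft covering with high probability," arXiv:1605.06396.

[16] E. C. Posner and H. Rumsey, "Continuous sequential decision in the presence of a finite number of hypotheses," *IEEE Trans. Inform. Theory*, vol. IT-12, 1966.

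[17] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[18] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. New York: Springer, 2001.

[19] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.
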